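# Pairwise distortion distributions for two-sample testing on manifolds and quotient spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many two-sample methods compare distances within samples with distances between samples. For curved and symmetry-invariant distances, it has been open whether these distance distributions separate arbitrary data distributions. We settle two main cases using the *pairwise distortion distribution (PDD)*. On a compact manifold, every smooth, locally quadratic distortion separates all distributions, and we find the optimal stability exponents. For Euclidean distance modulo a finite orthogonal group, separation holds if and only if the group is generated by reflections or the dimension is at most two. In particular, there are distinct distributions of two-point clouds in the plane whose within-sample and between-sample Wasserstein distances have exactly the same law.

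## 1. Introduction

Data such as point clouds, graphs, subspaces and covariance matrices are often handled through a distance. A common way to compare two such data sets, for example real and generated samples, is to compare distances within each set with distances between the sets. Energy statistics and maximum mean discrepancies (MMD) with radial kernels are of this type [1, 2]. Their population values can detect every alternative only if the distance distributions determine whether $P=Q$.

Maa, Pearl and Bartoszyński [3] proved this identification property for discrete distributions, and for square-integrable densities under homogeneous, translation-invariant distances. Betken, Marjanovic and Proksch [4] extended it to non-homogeneous distances and compact Riemannian manifolds, and gave quantitative bounds. Their results assume densities. This excludes data concentrated on lower-dimensional sets, and it leaves open whether the assumption is needed.

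Results for arbitrary distributions are known when the distance has strong negative type or admits a characteristic radial kernel [1, 5, 6]. The standard kernels fail on many manifolds [7, 8], and on quotients by groups that are not reflection groups [9]. However, the failure of particular kernels does not decide whether the whole distance distribution suffices. Davies [10] constructed a compact metric space carrying distinct measures that agree on all balls. That obstruction is absent here, since balls determine measures on manifolds and their finite quotients.

In this paper, we use the viewpoint of Nuzman, Chae, Mestav and Mitra [11], who extend the correlation integral [12] to general distortions and read off information from its scaling near zero. We apply it to the signed measure $P-Q$, one scale at a time.

For smooth distortions, we show that the dominant small scale cannot be cancelled by the others. This removes the density assumption on compact manifolds, with optimal rates. At a singular point of a quotient, the same geometry recurs at every scale, and we show that the scales can cancel exactly. This leads to a complete classification for finite groups.

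## 2. Background

We recall the PDD and describe the two families of distortions that we study.

**Definition 1 (PDD and pairwise dimension [11]).** For a distribution $P$ and a distortion $\rho\ge0$, the PDD is the distribution function of $\rho(X,X')$, where $X,X'\sim P$ are independent. The pairwise dimension is its scaling exponent as $r\to0$.

**Definition 2 (Regular distortion).** Let $M$ be a connected smooth $d$-dimensional manifold. A continuous $\rho:M\times M\to[0,\infty)$ is *regular* if it vanishes exactly on the diagonal, is smooth near the diagonal, and $y\mapsto\rho(x,y)$ has positive definite Hessian at $y=x$.

Half of this Hessian is a Riemannian metric. Densities, Hölder norms and the Wasserstein distance $W_1$ on $M$ refer to this metric. Squared geodesic distances are regular. Symmetry is not required, so the Kullback–Leibler divergence on the open simplex is also regular.

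For a finite group $G$ of orthogonal maps of $\mathbb R^D$, the *quotient distortion* on $\mathbb R^D/G$ is
$$\rho_G(x,y)=\min_{g\in G}|x-gy|^2 .$$
We call $G$ a *reflection group* if it is generated by reflections in hyperplanes. The trivial group is included.

We write $\hat\nu(\xi)=\int e^{-i\xi\cdot x}d\nu(x)$ and $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$. Positive constants $c,C$ may change between lines.

## 3. PDD-based identification

**Definition 3 (Cross PDD and discrepancy).** For finite signed Borel measures $\mu,\nu$, let $F_{\mu\nu}(r)=(\mu\otimes\nu)\{\rho\le r\}$. For distributions $P,Q$ and $\nu=P-Q$, let
$$\Delta(P,Q)=\sup_{r\ge0}|F_{\nu\nu}(r)|=\sup_{r\ge0}\big|F_{PP}+F_{QQ}-F_{PQ}-F_{QP}\big|(r).$$
The distortion is *identifying* if $F_{PP}=F_{PQ}=F_{QP}=F_{QQ}$ implies $P=Q$ for all Borel distributions $P,Q$.

We relate identification first to the smoothness of the distortion and then to the structure of the symmetry group.

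### 3.1 Connection between PDD and smoothness

**Proposition 1.** Let $\rho$ be regular and let $S\subset M$ be compact. For all distributions $P,Q$ on $S$, $\Delta(P,Q)=0$ implies $P=Q$. Moreover, with constants independent of $P,Q$:

(a) If $d\ge3$, then $W_1(P,Q)^d\le C\,\Delta(P,Q)$.

(b) If $P,Q$ have densities with $\|f-g\|_{C^\beta}\le L$, where $\beta>0$, then $\|f-g\|_2^{2+d/\beta}\le C_{\beta,L}\,\Delta(P,Q)$.

**Remark.** The proof freezes coefficients, as in Gårding's inequality. The closest analytic result is due to Gimperlein, Goffeng and Louca [13]. In their study of magnitude, they prove coercivity of a localized exponential distance kernel, which offers another route to (1) below for symmetric distances.

*Proof.* Let $\Psi(v)=\psi(|v|^2)$ be the self-convolution of a smooth, radial, nonnegative bump supported in $|v|\le1/2$. Then $\hat\Psi\ge0$ everywhere and $\hat\Psi\ge c$ on the unit ball. For $\nu=P-Q$ and every $t>0$,
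$$\Big|\iint\psi(\rho/t^2)\,d\nu\,d\nu\Big|=\Big|\int_0^\infty\psi'(s)F_{\nu\nu}(t^2s)\,ds\Big|\le C\Delta .$$

In normal coordinates at any point of $S$, on a ball of fixed radius $r_0$, Taylor's formula gives
$$\rho(x,y)=(x-y)^\top H(x,y)(x-y),\qquad H(0,0)=I,\qquad H\succeq I/2 .$$
The derivatives of $H$ are bounded uniformly in the center.

Cover $S$ by finitely many such balls of radius $r\le r_0/4$. Choose smooth $\chi_i$, $i\ge1$, supported in these balls, and $\chi_0$ vanishing on $S$, with $\sum_{i\ge0}\chi_i^2=1$. Regard $\nu_i=\chi_i\nu$ as a measure on $\mathbb R^d$. For $h\le r$ to be chosen, set
$$E_\nu(t)=\sum_{i\ge1}\int_{|\xi|\le1}|\hat\nu_i(\xi/t)|^2d\xi,\qquad \|\nu\|^2=\sup_{0<t\le h}E_\nu(t).$$
The supremum is finite because $|\hat\nu_i|\le2$. We claim that
$$\|\nu\|^2\le C\,\Delta(P,Q).\tag{1}$$

Put $m(x,y)=\sum_{i\ge0}\chi_i(x)\chi_i(y)$, so that $m(x,x)=1$. For small $t$, compactness gives $m\ge1/2$ wherever $\rho\le t^2$ on $S\times S$. Hence
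$$\iint\psi(\rho/t^2)\,d\nu\,d\nu=\sum_{i\ge1}\iint\frac{\psi(\rho/t^2)}{m}\,d\nu_i\,d\nu_i .$$

Fix a cutoff $\zeta$ equal to one on $|z|\le1$ and supported in $|z|\le2$. In chart $i$, the integrand is $\Psi((x-y)/t)+R(x/r,(x-y)/t)$, where $R$ vanishes for $|v|\ge\sqrt2$ and otherwise
$$R(z,v)=\zeta(z)\left[\frac{\psi\big(v^\top H(rz,rz-tv)\,v\big)}{m(rz,rz-tv)}-\psi(|v|^2)\right].$$
As $t\to0$, $R$ converges in $C^{3d+3}$ to a function of norm $O(r)$, uniformly in the center. Given $\eta>0$, we may therefore choose $r$, then the partition, then $h$, so that for all $t\le h$,
$$|\hat R(\omega,\xi)|\le\eta\,\langle\omega\rangle^{-2d-2}\langle\xi\rangle^{-d-1}.$$

By Fourier inversion, the contribution of $R$ is at most
$$\eta\iint\frac{|\hat\nu_i((\xi+t\omega/r)/t)|\,|\hat\nu_i(\xi/t)|}{\langle\omega\rangle^{2d+2}\langle\xi\rangle^{d+1}}\,d\xi\,d\omega\le C\eta\int\frac{|\hat\nu_i(\xi/t)|^2}{\langle\xi\rangle^{d+1}}\,d\xi .$$
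Here we used Cauchy–Schwarz in $\xi$ and $\langle\xi+t\omega/r\rangle\le2\langle\xi\rangle\langle\omega\rangle$. Since
$$\sum_i\int_{|\xi|\le2^j}|\hat\nu_i(\xi/t)|^2d\xi=2^{jd}E_\nu(2^{-j}t),$$
the errors sum to at most $C\eta\|\nu\|^2$. The terms involving $\Psi$ sum to at least $cE_\nu(t)$. Thus
$$C\Delta\ge cE_\nu(t)-C\eta\|\nu\|^2,$$
with constants depending only on $d$ and $\psi$. Taking $\eta$ small and then the supremum over $t\le h$ proves (1). In particular, $\Delta=0$ forces every $\nu_i$ to vanish, so $P=Q$.

For the rates, note that for all $\lambda\ge1$,
$$\sum_i\int_{|\xi|\le\lambda}|\hat\nu_i|^2\le C\lambda^d\|\nu\|^2.\tag{2}$$

For (a), let $u$ be 1-Lipschitz and zero at some point of $S$. Then $\int u\,d\nu=\sum_i\int\chi_iu\,d\nu_i$, and each $\chi_iu$ has bounded Lipschitz and $H^1$ norms. A smooth cutoff to frequencies $|\xi|\le\lambda$ changes $\chi_iu$ by at most $C/\lambda$ uniformly. Cauchy–Schwarz and a dyadic summation of (2) give
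$$W_1\le C\big(\lambda^{-1}+\lambda^{d/2-1}\|\nu\|\big).$$

For (b), the Hölder bound gives $\int_{|\xi|>\lambda}|\hat\nu_i|^2\le C\lambda^{-2\beta}$, so
$$\|f-g\|_2^2\le C\big(\lambda^d\|\nu\|^2+\lambda^{-2\beta}\big).$$

Optimizing $\lambda$ bounds the left sides of (a) and (b) by $C\|\nu\|^2$, and (1) finishes the proof. ∎

### 3.2 Connection between PDD and reflection groups

We next determine which quotient distortions are identifying.

**Proposition 2.** Let $G$ be a finite orthogonal group on $\mathbb R^D$. Then $\rho_G$ is identifying on $\mathbb R^D/G$ if and only if $D\le2$ or $G$ is a reflection group.

The counterexamples live on finitely many rays, with weights that vary slowly in the logarithm of the radius. Equality of the PDDs then becomes a quadratic equation for the weights. We solve it exactly among band-limited functions, starting from a rotating solution in the spirit of Nash's twist [14]. The first lemma inverts the linearized equation.

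The *spectrum* of an integrable function on $\mathbb R$ is the support of its Fourier transform. Write $|f|_j=\sup_x(1+x^2)^j|f(x)|$, and define two Banach spaces of real continuous functions:

- $\mathcal X$ has norm $|\cdot|_1$ and spectra in $[-\Omega,\Omega]$.
- $\mathcal Y$ has norm $|\cdot|_2$ and spectra in $[-2\Omega,2\Omega]$.

Products of two elements of $\mathcal X$ lie in $\mathcal Y$. Let
$$p(x)=\int_0^1e^{(ix-1)t}dt=\frac{1-e^{ix-1}}{1-ix},\qquad w=|p|^2,\qquad U=p^2e^{-i\Omega x}.$$
Then $|U|=w\asymp(1+x^2)^{-1}$. The spectra of $w$ and $U$ lie in $[-1,1]$ and $[-\Omega,2-\Omega]$, respectively.

**Lemma 1.** For large $\Omega$, the map $\mathcal L:\mathcal X^3\to\mathcal Y$ given by
$$\mathcal L(z_1,z_2,z_3)=\operatorname{Re}\big(U(z_1+iz_2)\big)-wz_3$$
has a bounded linear right inverse.

*Proof.* Let $T$ and $T'$ be Fourier multipliers with smooth real symbols $\tau(\kappa/\Omega)$ and $\tau'(\kappa/\Omega)$. Take $\tau=1$ on $[-1,1/2]$, with support in $[-2,1]$. Take $\tau'$ even, equal to one on $[-3/4,3/4]$, with support in $[-1,1]$. Both operators are bounded for $|\cdot|_1$, uniformly in $\Omega\ge4$.

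Let $f\in\mathcal Y$. Because
$$1/U=e^{i\Omega x}(1-ix)^2\sum_{n\ge0}(n+1)e^{-n}e^{inx},$$
the function $f/U$ has spectrum in $[-\Omega,\infty)$, and $|f/U|_1\le C|f|_2$. Therefore $Z=z_1+iz_2:=2T(f/U)$ has spectrum in $[-\Omega,\Omega]$.

The function $f-UZ/2=U\cdot(1-T)(f/U)$ has spectrum in $[-\Omega/2,\infty)$, and $\overline{UZ}$ has spectrum in $[-2,2\Omega]$. Hence $f_1=f-\operatorname{Re}(UZ)$ has spectrum in $[-\Omega/2,\infty)$. Since $f_1$ is real, its spectrum lies in $[-\Omega/2,\Omega/2]$. Also $|f_1|_2\le C|f|_2$.

Put $z_3=-T'(f_1/w)$. Then
$$f-\mathcal L(z_1,z_2,z_3)=w\cdot(1-T')(f_1/w).$$
Write $1/w=(1+x^2)\sum_{n\in\mathbb Z}c_ne^{inx}$, where $\sum|c_n|<\infty$. The operator $1-T'$ annihilates the terms with $|n|\le\Omega/4$. The error thus has norm at most $C|f|_2\sum_{|n|>\Omega/4}|c_n|$, which is at most $|f|_2/2$ for large $\Omega$. A Neumann series gives the right inverse. ∎

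**Lemma 2.** Suppose a space contains rays $\{sy_i:s>0\}$, $1\le i\le N$, on which
$$\rho(sy_i,s'y_k)=s^2+s'^2-2ss'\cos\theta_{ik},$$
where $\theta_{ii}=0$ and $\theta_{ik}=\theta_{ki}\in(0,\pi]$ for $i\ne k$. Suppose the matrix
$$\Lambda_{ik}=(\pi-\theta_{ik})^2/2$$
has at least four positive and three negative eigenvalues. Then there are distributions $P\ne Q$ on these rays with $F_{PP}=F_{PQ}=F_{QQ}$.

*Proof.* Regard $\Lambda$ as a bilinear form and let $\mathbf 1=(1,\dots,1)$. The conditions $\sum_ia_i=0$ and $\Lambda(a,\mathbf 1)=0$ define a subspace of codimension at most two. It contains $\Lambda$-orthogonal vectors $e_1,e_2,e_3$ with $\Lambda(e_j,e_j)=1,1,-1$. Let $V$ be their span, and fix $\Omega$ as in Lemma 1.

*Reduction to an equation in $\mathcal Y$.* With $s=e^v$ and $s'=e^{v'}$, define
$$K_{ik}(v,v')=e^{-s^2-s'^2}\big(e^{2ss'\cos\theta_{ik}}-1\big).$$
We have $|K_{ik}|\le2ss'e^{-c(s^2+s'^2)}$ for $i\ne k$, and $0\le K_{ii}\le e^{-(s-s')^2}\min(1,2ss')$. So each $K_{ik}$ is integrable against every polynomial in $(v,v')$.

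For an angle $\theta$, the derivative of $\iint K\,dv\,dv'$ with respect to $\cos\theta$ is
$$2\int_0^\infty\!\!\int_0^\infty e^{-(s^2+s'^2-2ss'\cos\theta)}ds\,ds'=\frac{\pi-\theta}{\sin\theta}.$$
The integral of $K$ vanishes at $\theta=\pi/2$. Integrating, with monotone convergence at the endpoints, gives
$$\iint K_{ik}\,dv\,dv'=\Lambda_{ik}-\pi^2/8.\tag{3}$$

For $a,b\in\mathcal X^N$ and $0<\varepsilon\le1$, define a finite signed measure and an element of $\mathcal Y$ by
$$\nu_a=\sum_i\int a_i(\varepsilon u)\,\delta_{e^uy_i}\,du,$$
$$B_\varepsilon(a,b)(x)=\sum_{i,k}\iint K_{ik}(v,v')\,a_i(x+\varepsilon v)\,b_k(x+\varepsilon v')\,dv\,dv' .$$
Let $a$ be $V$-valued. Then $\sum_ia_i\equiv0$, so terms independent of $i$ contribute nothing, and
$$\iint\exp(-e^{-2u}\rho)\,d\nu_a\,d\nu_b=B_\varepsilon(a,b)(\varepsilon u).\tag{4}$$

On $\mathcal X$, differentiation is convolution with a Schwartz function, so $|f'|_1\le C|f|_1$. Also $|f(\cdot+v)|_1\le2(1+v^2)|f|_1$. Together with (3) and the moments of $K$, these give
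$$|B_\varepsilon(a,b)-\Lambda(a,b)|_2\le C\varepsilon\,|a|_1|b|_1,\tag{5}$$
where $\Lambda(a,b)$ is evaluated pointwise.

*Solving the equation.* Set
$$a_0=(\operatorname{Re}U)e_1-(\operatorname{Im}U)e_2+we_3 .$$
Then $\Lambda(a_0,a_0)=|U|^2-w^2=0$ and $\Lambda(a_0,\sum_jz_je_j)=\mathcal L(z)$. By Lemma 1, there is a bounded linear map $J$ from $\mathcal Y$ to the $V$-valued elements of $\mathcal X^N$ with $\Lambda(a_0,Jf)=f$.

For $a=a_0+Jf$, the equation $B_\varepsilon(a,a)=0$ reads
$$f=-\tfrac12\Lambda(Jf,Jf)-\tfrac12(B_\varepsilon-\Lambda)(a_0+Jf,\,a_0+Jf).$$
By (5), for a suitable $C'$ and small $\varepsilon$, the right side is a contraction of the ball of radius $C'\varepsilon$ in $\mathcal Y$. We obtain a nonzero solution $a=a_0+O(\varepsilon)$.

Next we solve $B_\varepsilon(a,b)=0$ with $b=w\mathbf 1+Jf_2$. Since $\Lambda(a,\mathbf 1)=0$, (5) gives $B_\varepsilon(a,w\mathbf 1)=O(\varepsilon)$. The operator $f_2\mapsto B_\varepsilon(a,Jf_2)$ is the identity plus $O(\varepsilon)$. So there is a solution $f_2=O(\varepsilon)$, and $b_i\ge w/2$ for small $\varepsilon$.

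Choose $c>0$ with $c|a_i|\le b_i$ for all $i$. The measures $\nu_{b+ca}$ and $\nu_{b-ca}$ are nonnegative, distinct and of equal mass. Normalize them to obtain $P$ and $Q$. By (4), for every $t>0$,
$$\iint e^{-t\rho}\,d(P-Q)\,dP=\iint e^{-t\rho}\,d(P-Q)\,dQ=0 .$$
The symmetry of $\rho$ and uniqueness of Laplace transforms give the claim. ∎

*Proof of Proposition 2.* There are three cases.

**Reflection groups.** Each orbit meets a closed fundamental chamber exactly once. For $x,y$ in the chamber, $x\cdot y\ge x\cdot gy$ for all $g\in G$ [15, §1.12]. Thus $\rho_G$ is squared Euclidean distance on the chamber. Equal PDDs give
$$0=\iint e^{-|x-y|^2}d\nu\,d\nu=c\int|\hat\nu|^2e^{-|\xi|^2/4}d\xi,$$
so $\nu=P-Q=0$.

**Other groups, $D\ge3$.** On the unit sphere, put $\theta(x,y)=\min_g\angle(x,gy)$ and $\Lambda=(\pi-\theta)^2/2$. We construct points satisfying Lemma 2.

Fix a unit vector $y$ with trivial stabilizer, and consider its Dirichlet cone $\{x:x\cdot y\ge x\cdot gy\text{ for all }g\}$. Each facet lies in the bisector of $y$ and some $gy$. These elements $g$ generate $G$, because the translates of the cone tile $\mathbb R^D$ and are connected through facets.

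If a nontrivial element fixes a facet pointwise, it is the reflection in that bisector. It then sends $y$ to $gy$ and so equals $g$. Since $G$ is not a reflection group, some facet is fixed pointwise by no nontrivial element. Choose a unit vector $x_0$ with trivial stabilizer in its relative interior. The nearest points of $Gy$ to $x_0$ are exactly $y$ and $gy$, at a common angle in $(0,\pi)$.

Near $(x_0,y)$, the kernel $\Lambda$ is therefore the maximum of two smooth functions:
$$\Lambda=(\text{smooth})+|\Phi|,$$
$$\Phi(x,y')=\tfrac14\big[(\pi-\angle(x,y'))^2-(\pi-\angle(x,gy'))^2\big].$$
At $(x_0,y)$, the gradient of $\Phi$ in $x$ is nonzero because $y\ne gy$. Its gradient in $y'$ is nonzero because $x_0\ne g^{-1}x_0$.

The facet meets the sphere in dimension $D-2\ge1$. So for any $n$ we can choose distinct unit vectors $x_1,\dots,x_n$ on it, in a small fixed neighborhood of $x_0$. We can also choose a unit tangent vector $v_0$ at $y$ and tangent vectors $v_j$ at $x_j$ with
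$$c_j:=\nabla_{y'}\Phi(x_j,y)\cdot v_0=-\nabla_x\Phi(x_j,y)\cdot v_j\ge c,\qquad 0<|v_j|\le C,$$
where $c$ and $C$ do not depend on $n$.

Form the clusters $\exp_y(\varepsilon sv_0)$ and $\exp_{x_j}(\varepsilon sv_j)$, for $s=1,\dots,5$. For small $\varepsilon$, these points represent distinct orbits. Given $\alpha\in\mathbb R^5$ with zero sum, put weights $\alpha$ on the cluster at $y$ and $\lambda\alpha$ on each other cluster. The form
$$q(\alpha)=-\sum_{s,s'}|s-s'|\alpha_s\alpha_{s'}=2\sum_{l=1}^4\Big(\sum_{s\le l}\alpha_s\Big)^2$$
is positive definite on such vectors.

Within cluster $j$, we have $\Lambda=\pi^2/2-\pi\varepsilon|v_j||s-s'|+O(\varepsilon^2)$. Between the clusters at $x_j$ and $y$, we have $|\Phi|=\varepsilon c_j|s-s'|+O(\varepsilon^2)$. Between the clusters at $x_j$ and $x_l$, the kernel is smooth, since $x_0$ has trivial stabilizer. Smooth terms contribute $O(\varepsilon^2|\alpha|^2)$ because each cluster has zero total weight. The quadratic form of $\Lambda$ is thus
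$$\varepsilon\,q(\alpha)\Big[\pi+\pi\lambda^2\sum_{j=1}^n|v_j|-2\lambda\sum_{j=1}^nc_j\Big]+O(\varepsilon^2|\alpha|^2).$$

For $\lambda=0$, the bracket is positive. For $\lambda=c/(\pi C)$, it is at most $\pi-nc^2/(\pi C)$, which is negative for large $n$. Fix such an $n$ and take $\varepsilon$ small. The matrix then has at least four eigenvalues of each sign, and Lemma 2 applies.

**Other groups, $D\le2$.** Here $G$ is the group of planar rotations of some order $k\ge2$. Let $\ell=-\frac12\log\rho_G$. We first show that every $G$-invariant Schwartz function $f$ with zero integral satisfies
$$\iint\ell(x,y)f(x)f(y)\,dx\,dy\ge\frac1{2\pi}\int\frac{|\hat f(\xi)|^2}{|\xi|^2}\,d\xi.\tag{6}$$

Use coordinates $x=e^{u+i\varphi}$, with $\varphi$ taken modulo $2\pi/k$, and put $v=u-u'$. Terms depending on only one argument integrate to zero. Up to such terms, $\ell$ equals
$$-\tfrac12\log(2\cosh v-2\cos\theta)=-\frac{|v|}2+\sum_{j\ge1}\frac{e^{-j|v|}\cos j\theta}{j},$$
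where $\theta\in[0,\pi/k]$ is the angular distance. Its Fourier transform in $v$, for $\kappa\ne0$, is
$$\sum_{j\in\mathbb Z}\frac{e^{ij\theta}}{j^2+\kappa^2}=\frac{\pi\cosh(\kappa(\pi-\theta))}{\kappa\sinh\pi\kappa}.$$
Integrating against $e^{-ikn\varphi}$ over $|\varphi|\le\pi/k$, with $\theta=|\varphi|$, gives the symbol
$$\frac{2\pi}{\kappa^2+k^2n^2}\left[1-(-1)^n\frac{\sinh(\pi\kappa(1-1/k))}{\sinh\pi\kappa}\right].$$
The first factor is the symbol of $-\sum_g\log|x-gy|$. The bracket is at least $1/k$, by convexity of $\sinh$ on $[0,\infty)$. Since $f$ is invariant, the left side of (6) is at least $-\iint\log|x-y|f(x)f(y)\,dx\,dy$, which equals the right side.

Now suppose $F_{\nu\nu}\equiv0$, and lift $\nu=P-Q$ to an invariant measure on $\mathbb R^2$. It has no atoms, because $F_{\nu\nu}(0)$ is the sum of its squared orbit masses. For independent standard Gaussian vectors $Z,Z'$, write
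$$\ell_{ab}(x,y)=\mathbb E\,\ell(x+aZ,y+bZ')=-\log\max\big(\sqrt{\rho_G(x,y)},a,b\big)+e_{ab}(x,y).$$

For $1\le\sigma\le2$, the quantity $\mathbb E\big|\log\big(|z+\sigma Z|/\max(|z|,1)\big)\big|$ is uniformly bounded and tends to zero as $|z|\to\infty$. Rescaling and summing over $g$ shows that $e_{ab}$ is uniformly bounded, and that $e_{aa}\to0$ on $\{\rho_G>0\}$ as $a\to0$. By scaling, $e_{ab}$, $e_{ba}$ and $e_{bb}$ tend pointwise to constants as $a\to0$ and $b\to\infty$.

Applying (6) to the difference of two Gaussian smoothings of $\nu$ gives
$$\iint(\ell_{aa}-\ell_{ab}-\ell_{ba}+\ell_{bb})\,d\nu\,d\nu\ge\frac1{2\pi}\int\frac{|\hat\nu|^2}{|\xi|^2}\big(e^{-a^2|\xi|^2/2}-e^{-b^2|\xi|^2/2}\big)^2d\xi .$$
This holds first for compactly supported invariant measures, and then in general because both sides are continuous in total variation.

The kernel on the left is a bounded function of $\rho_G$, which integrates to zero, plus the four error terms. Since $\nu$ has no atoms and zero total mass, the left side tends to zero by dominated convergence. Fatou's lemma gives $\hat\nu=0$. ∎

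### 3.3 Additional analysis

Proposition 2 decides identification for several distances used in learning.

**Corollary 1 (Point clouds, signals and graphs).** The 2-Wasserstein distance between equally weighted clouds of $n\ge2$ points in $\mathbb R^k$ is identifying if and only if $k=1$. Euclidean distance is not identifying modulo sign or cyclic shifts in $\mathbb R^D$ for $D\ge3$. It is also not identifying modulo vertex relabeling of real-weighted graphs on at least four vertices.

*Proof.* For point clouds, $S_n$ acts on $\mathbb R^{nk}$. Transpositions are reflections when $k=1$. For $k\ge2$, every nontrivial permutation has a fixed space of codimension at least two.

The map $-I$ is not a reflection, and a cyclic group of order at least three is not generated by involutions. A nontrivial vertex permutation moves at least four edges, so it is not a reflection either. ∎

**Corollary 2 (Gaussian distributions).** On nondegenerate Gaussians in $\mathbb R^k$, $k\ge2$, consider the squared Wasserstein, or Fréchet, distance
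$$\rho=|m-m'|^2+\operatorname{tr}\Sigma+\operatorname{tr}\Sigma'-2\operatorname{tr}(\Sigma^{1/2}\Sigma'\Sigma^{1/2})^{1/2}.$$
Its PDDs separate all compactly supported distributions of $(m,\Sigma)$, but $\rho$ is not identifying. Hence compactness cannot simply be dropped from Proposition 1.

*Proof.* This is a squared Riemannian distance [16], so Proposition 1 applies on compact sets.

Under the dilations $(m,\Sigma)\mapsto(sm,s^2\Sigma)$, it has the form required in Lemma 2, with base $|m|^2+\operatorname{tr}\Sigma=1$. On pairs $(m,xx^\top)$, it equals $\rho_G$ for the group generated by $(m,x)\mapsto(m,-x)$, which is not a reflection. The proof of Proposition 2 gives finitely many base points with the required eigenvalues. By continuity, these eigenvalue counts persist when the covariances are perturbed to be positive definite and the points are renormalized. ∎

We now show that the rates in Proposition 1 are optimal for every regular distortion.

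**Lemma 3.** Let $\sigma_1,\dots,\sigma_N$ be signed measures of total variation at most $m$. Let $\nu=\sum_j\omega_j\sigma_j$, with independent uniform signs $\omega_j$. For any measurable distortion,
$$\mathbb E\sup_r|F_{\nu\nu}(r)|\le CNm^2,$$
where $C$ is an absolute constant.

*Proof.* The diagonal terms contribute at most $Nm^2$. For the others, write each $\sigma_j$ as an average of measures $ms_j\delta_{x_j}$ with $|s_j|\le1$. By Jensen's inequality, it suffices to treat such point masses.

Order the pairs $j<k$ by $\rho(x_j,x_k)$. We must bound the maximal partial sum of the terms $s_js_k\omega_j\omega_k$. Pad this sequence with zeros to a length $T\le N^2$ that is a power of two.

Bonami's inequality states that $\mathbb Ef^4\le81(\mathbb Ef^2)^2$ for polynomials of degree two in independent signs [17]. So a block of length $l$ has fourth moment at most $81l^2$. Each partial sum uses at most one dyadic block of each length. Its expected maximum is therefore at most
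$$\sum_{i\ge0}\big(2^i\cdot81(T2^{-i})^2\big)^{1/4}\le CN .$$
The pairs $j>k$ are handled in the same way. ∎

**Proposition 3.** If $S$ has nonempty interior, neither exponent in Proposition 1 can be lowered.

*Proof.* Work in a coordinate cube inside $S$, with $N\asymp t^{-d}$.

For (a), choose $2N$ points $x_j,y_j$ that are $t$-separated, and set $\sigma_j=(\delta_{x_j}-\delta_{y_j})/N$. Let $P,Q$ be the positive and negative parts of $\nu$. Then $W_1\ge ct$, while Lemma 3 gives signs with $\Delta\le Ct^d$.

For (b), let $P$ have a fixed smooth density bounded below on the cube. Let the $\sigma_j$ be disjoint smooth bumps of zero mass, width $t$ and height $ct^\beta$, and set $Q=P-\nu$. For small $c$, $Q$ is a distribution and the Hölder bound holds. We have $\|f-g\|_2\asymp t^\beta$, while Lemma 3 gives signs with $\Delta\le Ct^{2\beta+d}$. ∎

### 3.4 Empirical testing with the PDD

Because (1) needs no densities, it applies directly to the empirical measures $P_n,Q_n$ of two independent samples of size $n$.

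**Corollary 3 (Consistent test).** There is an absolute constant $C_0$ such that rejecting when
$$\Delta(P_n,Q_n)>\frac{C_0}{\alpha n}$$
has level at most $\alpha$. In the setting of Proposition 1, this test is consistent against every $P\ne Q$. Its power is at least $1-\alpha$ when $W_1\ge C(\alpha n)^{-1/d}$ in case (a), or when $\|f-g\|_2\ge C(\alpha n)^{-\beta/(2\beta+d)}$ in case (b).

*Proof.* Under the null, exchanging $X_j$ and $Y_j$ preserves the joint law. Lemma 3 gives $\mathbb E\Delta(P_n,Q_n)\le C_0/n$, and Markov's inequality gives the level.

Under an alternative, choose $t\le h$ with $E_\nu(t)\ge\|\nu\|^2/2$. For $\nu_n=P_n-Q_n$, independence gives $\mathbb E\,E_{\nu_n-\nu}(t)\le C/n$. Since $\nu\mapsto E_\nu(t)^{1/2}$ is a seminorm, (1) shows that with probability at least $1-\alpha$,
$$C\,\Delta(P_n,Q_n)^{1/2}\ge\|\nu\|/\sqrt2-\sqrt{C/(\alpha n)} .$$
So the test rejects on this event once $\|\nu\|^2\ge C/(\alpha n)$. The rates follow from the bounds on $W_1$ and $\|f-g\|_2$ in terms of $\|\nu\|$. Consistency follows because $E_{\nu_n}(t)\to E_\nu(t)>0$ in probability. ∎

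In contrast, for the pairs in Lemma 2, the population MMD vanishes for every bounded function of $\rho$, at every bandwidth. Distortions of disjoint sample pairs, as used in the estimator of [11], have the same joint law under $(P,Q)$ as under $(P,P)$. No test based only on those data has power above its level. Statistics that reuse sample points can carry more information than the PDDs, and this last conclusion does not cover them.

## 4. Conclusions

We determined when pairwise distortions separate arbitrary distributions in two settings. (1) On compact manifolds, every regular distortion does so, with optimal stability exponents and a consistent test. (2) Modulo a finite orthogonal group, Euclidean distance does so exactly for reflection groups and in dimensions one and two.

The counterexamples have pairwise dimension zero and place mass of order $1/\log R$ beyond radius $R$. We have not determined whether counterexamples on these quotients can have bounded support.
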